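\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\rank}{rank}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Procedure}{Procedure}
\newtheorem{Remark}{Remark}

\title{A direct proof of the realization theorems for\\ discrete-time linear switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discrete-time linear switched systems with finitely many modes, arbitrary switching, a fixed initial state and no direct feedthrough. Petreczky, Bako and van Schuppen showed that such a system realizing a given input-output map exists precisely when the map has a convolution representation and finite Hankel rank. They also showed that the minimal realizations are the span-reachable and observable ones, and that these are mutually isomorphic. We give a short, self-contained proof of both theorems, including the constructions of a minimal realization that they assert. The proof makes no reduction to rational formal power series. It rests on one identity for the zero-input response of a reached state. Evaluating the identity gives the convolution formula, and taking spans gives the rank condition and minimality.
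\end{abstract}

\section{Introduction}

A discrete-time linear switched system (DTLSS) consists of finitely many linear systems on a common state space, one of which is selected at each step by an external signal. This paper gives a simpler proof of the two main theorems of Petreczky, Bako and van Schuppen \cite{PBS} on these systems.

\textbf{Realization theory.}
The theorems answer two questions.
\begin{itemize}
\item Which input-output maps are produced by a DTLSS, and how is a smallest such system built? This is \cite[Theorem 5]{PBS}.
\item How is a smallest system recognized, and to what extent is it unique? This is \cite[Theorem 3]{PBS}.
\end{itemize}

\textbf{Motivation.}
The proof in \cite{PBS} has three layers.
\begin{enumerate}
\item Realizing a map is shown to be equivalent to a convolution formula together with a factorization of the Markov parameters into matrix products \cite[Lemma 1]{PBS}.
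\item Systems are translated into rational representations of families of formal power series, and back. A nine-part theorem shows that the translation respects the relevant notions \cite[Theorem 9]{PBS}. It relies on the rank tests of \cite[Theorem 4]{PBS}.
\item Existence, minimality and uniqueness of rational representations are quoted from earlier work \cite[Theorem 7]{PBS}.
\end{enumerate}
The results have since been used for linear parameter-varying systems \cite{PTM}, and a 2026 account of the case of zero initial state follows the same route \cite[\S IV-B]{PORD}. It is therefore useful to have an argument that can be checked in one place.

\textbf{Contribution of the paper.}
To an arbitrary input-output map we attach one recursion, a shift driven by the inputs. The convolution hypothesis says that the recursion reproduces the map, and the Hankel rank is the dimension of the span of its states (Lemma~\ref{lem:rec}). Every realization is mapped linearly into the recursion (Lemma~\ref{lem:free}). Both theorems follow by counting dimensions.

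Thus the factorization of the Markov parameters, the translation and the quoted theorem are all dispensed with. Matrix products and rank tests enter only in checking that the finite matrices in the minimization procedure of \cite{PBS} describe the intended subspaces. The theorems keep their original hypotheses and conclusions. The separate algorithm for finite Hankel matrices, \cite[Theorem 6]{PBS}, is not treated here.

\textbf{Related work.}
The statements and procedures below are those of \cite{PBS}, and the tools are classical. Identifying a state with its future behavior goes back to Nerode \cite{Nerode} and, for linear systems, to Kalman \cite{KFA}. The theory of rational series, including the shift on Hankel columns, is due to Sch\"utzenberger \cite{Sch}, Carlyle and Paz \cite{CP} and Fliess \cite{Fliess}; see \cite{BR}. Realization theories of the same kind for nonlinear discrete-time systems are developed in \cite{Sontag,MH}.

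The most concise treatments of the third layer that we know are Kiefer's notes \cite{Kiefer} and the arguments that map an automaton into a final automaton of functions on words \cite{BBBRS,ColP}. Lemma~\ref{lem:free} adapts the latter idea. Substituting these results on weighted automata into \cite{PBS} would leave the first two layers in place. What removes those layers here is keeping the additive input inside the shift, and reading both hypotheses off the resulting recursion.

The theorem on state-affine systems \cite{Sontag}, as recalled in \cite[\S IV-A]{PORD}, does not apply verbatim either. It permits constant offsets, which changes the minimal dimension. For instance, a nonzero constant map needs no state there, but needs one state as a DTLSS.

\textbf{Outline.}
\S\ref{sec:lin} explains the idea for one mode, and \S\ref{sec:sys} fixes the definitions. The theorems are stated in \S\ref{sec:min} and \S\ref{sec:ex}. The two lemmas are proved in \S\ref{sec:free} and the theorems in \S\ref{sec:proof}. Appendix~\ref{app} deals with the finite matrices.

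\textbf{Notation.}
For a set $X$, the finite words over $X$ form the set $X^*$, and the nonempty ones form $X^+$. The empty word is $\epsilon$, and $|v|$ is the length of $v$. A string $q_i\cdots q_j$ with $j<i$ means $\epsilon$. The standard basis of $\R^m$ is $e_1,\dots,e_m$. The span of the columns of a possibly infinite matrix $H$ is $\IM H$, and $\rank H=\dim\IM H$.

\section{Realization theory for linear systems}\label{sec:lin}

This section serves only as motivation. Suppose that $y_t=K_t+\sum_{k<t}H_{t-k-1}u_k$. Let $g_t$ be the sequence of outputs that would be seen at times $t,t+1,\dots$ if the input were zero from time $t$ on. With $\alpha$ the left shift,
\[
g_0=(K_0,K_1,\dots),\qquad g_{t+1}=\alpha g_t+(H_0u_t,H_1u_t,\dots),
\]
and $y_t$ is the first term of $g_t$. This is already a state-space system, and its reachable states span the column space of the Hankel matrix. With several modes, future outputs will be indexed by mode sequences instead of times.

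\section{Linear switched systems}\label{sec:sys}

Fix $m$, $p$ and the set of modes $Q=\{1,\dots,D\}$, and put $\U=Q\times\R^m$. For $v=q_1\cdots q_k\in Q^*$, write
\[
\bar v=(q_1,0)\cdots(q_k,0)\in\U^*
\]
for the input word with modes $v$ and zero continuous input.

\begin{Definition}[DTLSS]
A \emph{DTLSS} $\Sigma$ of \emph{dimension} $n\ge0$ is given by a vector $x_0\in\R^n$ and matrices $A_q\in\R^{n\times n}$, $B_q\in\R^{n\times m}$, $C_q\in\R^{p\times n}$ for $q\in Q$. Its state and output, starting from $x\in\R^n$, are defined by $x_\Sigma(x,\epsilon)=x$ and
\[
x_\Sigma(x,w(q,u))=A_qx_\Sigma(x,w)+B_qu,\qquad
y_\Sigma(x,w(q,u))=C_qx_\Sigma(x,w)
\]
for $w\in\U^*$ and $(q,u)\in\U$.
\end{Definition}

\begin{Definition}[Realization]
An \emph{input-output map} is any function $f:\U^+\to\R^p$. The system $\Sigma$ \emph{realizes} $f$ if $f=y_\Sigma(x_0,\cdot)$. A realization of $f$ is \emph{minimal} if no realization of $f$ has smaller dimension.
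\end{Definition}

\begin{Definition}[Span-reachability and observability]
Put
\[
W_\Sigma=\Span\{x_\Sigma(x_0,w)\mid w\in\U^*\}.
\]
We call $\Sigma$ \emph{span-reachable} if $W_\Sigma=\R^n$, and \emph{observable} if distinct states $x$ give distinct functions $y_\Sigma(x,\cdot)$.
\end{Definition}

\begin{Definition}[Isomorphism]
An \emph{isomorphism} from $\Sigma$ to $\Sigma'$ is a linear bijection $T$ between their state spaces such that, for all $q\in Q$,
\[
Tx_0=x_0',\qquad TA_q=A_q'T,\qquad TB_q=B_q',\qquad C_q=C_q'T.
\]
\end{Definition}

An isomorphism is a change of coordinates, so it preserves the realized map. We therefore allow any finite-dimensional real vector space as a state space, a choice of basis being understood.

\section{Main result on minimality}\label{sec:min}

\begin{Theorem}[Minimality, {\cite[Theorem 3]{PBS}}]\label{thm:min}
Let the DTLSS $\Sigma$ realize $f$.
\begin{enumerate}
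\item $\Sigma$ is minimal exactly when it is both span-reachable and observable.
\item Any two minimal realizations of $f$ are isomorphic.
\item Procedure~\ref{proc:min}, applied to $\Sigma$, returns a minimal realization of $f$.
\end{enumerate}
\end{Theorem}

To state the procedure, put $A_\epsilon=I$ and $A_{q_1\cdots q_k}=A_{q_k}\cdots A_{q_1}$. Let $\mathcal R(\Sigma)$ be the matrix with block columns $A_v[x_0,B_1,\dots,B_D]$, and let $\mathcal O(\Sigma)$ be the matrix with block rows $C_qA_v$, $q\in Q$. In both, $v$ runs over the words in $Q^*$ with $|v|<n$.

\begin{Procedure}[Minimization, {\cite[Procedures 2--4]{PBS}}]\label{proc:min}
Restrict $\Sigma$ to the subspace $\IM\mathcal R(\Sigma)$, and call the result $\Sigma_r$. Return the quotient $\Sigma_m$ of $\Sigma_r$ by the subspace $\ker\mathcal O(\Sigma_r)$.
\end{Procedure}

In \cite{PBS} the restriction and the quotient are written as matrix blocks in adapted bases. That they are well defined is part of the proof.

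\section{Main result on existence of a realization}\label{sec:ex}

Let $f$ be an arbitrary input-output map.

\begin{Definition}[Markov parameters]
For $v\in Q^+$, $q\in Q$ and $j=1,\dots,m$, put
\[
S_0(v)=f(\bar v),\qquad S_j(qv)=f((q,e_j)\bar v)-f((q,0)\bar v),
\]
and let $S(qv)$ be the $p\times m$ matrix with columns $S_1(qv),\dots,S_m(qv)$.
\end{Definition}

\begin{Definition}[Convolution representation]
We say that $f$ has a \emph{generalized convolution representation} (GCR) if, for every nonempty input word,
\begin{equation}\label{eq:gcr}
f\bigl((q_0,u_0)\cdots(q_t,u_t)\bigr)=S_0(q_0\cdots q_t)+\sum_{k=0}^{t-1}S(q_k\cdots q_t)u_k .
\end{equation}
\end{Definition}

Let $\V$ be the vector space of all functions $Q^+\to\R^p$. We regard its elements as infinite columns, with one block of height $p$ for each $v\in Q^+$.

\begin{Definition}[Hankel matrix]
The \emph{Hankel matrix} $H_f$ has the columns $h_{s,0},\,h_{s,(q,j)}\in\V$, for $s\in Q^*$, $q\in Q$ and $j=1,\dots,m$, given by
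\[
h_{s,0}(v)=S_0(sv),\qquad h_{s,(q,j)}(v)=S_j(qsv).
\]
\end{Definition}

This is the matrix of \cite[Remark 4]{PBS}. The row labeled $(v',p(q'-1)+l)$ there is row $l$ of the block $v=v'q'$ here.

\begin{Theorem}[Existence, {\cite[Theorem 5]{PBS}}]\label{thm:ex}
Some DTLSS realizes $f$ if and only if $f$ has a GCR and $H_f$ has finite rank. In that case Procedure~\ref{proc:hank} returns a minimal realization, and the dimension of every minimal realization is $\rank H_f$.
\end{Theorem}

For $q\in Q$, define linear maps $\alpha_q:\V\to\V$, $\beta_q:\R^m\to\V$ and $\gamma_q:\V\to\R^p$ by
\[
(\alpha_qg)(v)=g(qv),\qquad(\beta_qu)(v)=S(qv)u,\qquad\gamma_qg=g(q).
\]
By definition, $S_0=h_{\epsilon,0}$, $\beta_qe_j=h_{\epsilon,(q,j)}$, and $\alpha_qh_{s,i}=h_{sq,i}$ for every column index $(s,i)$. So $\IM H_f$ contains $S_0$ and the range of each $\beta_q$, and it is invariant under each $\alpha_q$.

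\begin{Procedure}[Realization from $H_f$, {\cite[Procedure 5]{PBS}}]\label{proc:hank}
If $H_f$ has finite rank, return the system $\Sigma_f$ with state space $\IM H_f$, initial state $S_0$, and with $A_q,B_q,C_q$ given by $\alpha_q,\beta_q,\gamma_q$ on that space.
\end{Procedure}

\section{Free responses}\label{sec:free}

For any input-output map $f$, define $g_w\in\V$, $w\in\U^*$, by
\begin{equation}\label{eq:rec}
g_\epsilon=S_0,\qquad g_{w(q,u)}=\alpha_qg_w+\beta_qu .
\end{equation}
Both conditions of Theorem~\ref{thm:ex} are statements about this recursion.

\begin{Lemma}\label{lem:rec}
\textup{(a)} $f$ has a GCR if and only if $f(w(q,u))=\gamma_qg_w$ for all $w\in\U^*$ and $(q,u)\in\U$.

\textup{(b)} $\Span\{g_w\mid w\in\U^*\}=\IM H_f$.
\end{Lemma}

\begin{proof}
A step of \eqref{eq:rec} replaces the argument $v$ by $qv$ and adds $S(qv)u$. Hence, by induction on $t$, for $w=(q_0,u_0)\cdots(q_{t-1},u_{t-1})$ we have
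\[
g_w(v)=S_0(q_0\cdots q_{t-1}v)+\sum_{k=0}^{t-1}S(q_k\cdots q_{t-1}v)u_k .
\]
At $v=q_t$ this is the right side of \eqref{eq:gcr}, which proves (a).

For fixed modes, $g_w$ is an affine function of the entries of $u_0,\dots,u_{t-1}$. Its constant term is the column $h_{q_0\cdots q_{t-1},0}$, and its coefficients are the columns $h_{q_{k+1}\cdots q_{t-1},(q_k,j)}$. The values of an affine function span the same space as its constant term and coefficients. Every column of $H_f$ occurs for some choice of modes, so (b) follows.
\end{proof}

The \emph{free response} of a state $x$ of a DTLSS $\Sigma$ is the function $\Phi x\in\V$ given by
\[
(\Phi x)(v)=y_\Sigma(x,\bar v).
\]
The map $\Phi:\R^n\to\V$ is linear. The difference of two trajectories under the same input is a trajectory with zero continuous input. Hence $y_\Sigma(x,w)-y_\Sigma(x',w)=(\Phi(x-x'))(v)$, where $v$ is the mode sequence of $w$. In particular,
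\begin{equation}\label{eq:obs}
\Sigma\text{ is observable}\iff\Phi\text{ is injective}.
\end{equation}

\begin{Lemma}\label{lem:free}
If $\Sigma$ realizes $f$, then for all $q\in Q$,
\begin{equation}\label{eq:mor}
\Phi x_0=S_0,\qquad\Phi A_q=\alpha_q\Phi,\qquad\Phi B_q=\beta_q,\qquad C_q=\gamma_q\Phi,
\end{equation}
and for all $w\in\U^*$,
\begin{equation}\label{eq:key}
\Phi\,x_\Sigma(x_0,w)=g_w .
\end{equation}
\end{Lemma}

\begin{proof}
The first and last relations in \eqref{eq:mor} hold by definition. Running $\Sigma$ for one step gives
\[
y_\Sigma(x,(q,u)\bar v)=\bigl(\Phi(A_qx+B_qu)\bigr)(v),\qquad v\in Q^+ .
\]
For $u=0$ this is the second relation. For $x=x_0$, subtracting the case $u=0$ from the case $u=e_j$ gives $S_j(qv)=(\Phi B_qe_j)(v)$, which is the third. By \eqref{eq:mor}, the left side of \eqref{eq:key} satisfies the recursion \eqref{eq:rec}, so it equals $g_w$.
\end{proof}

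\section{Proof of the main results}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
\textbf{Necessity.}
Let $\Sigma$ be a realization of $f$ of dimension $n$. Applying $\gamma_q$ to \eqref{eq:key} gives
\[
\gamma_qg_w=C_qx_\Sigma(x_0,w)=f(w(q,u)),
\]
so $f$ has a GCR by Lemma~\ref{lem:rec}(a). Taking spans in \eqref{eq:key} gives, by Lemma~\ref{lem:rec}(b),
\begin{equation}\label{eq:dim}
\Phi(W_\Sigma)=\IM H_f,\qquad\text{hence}\qquad\rank H_f\le\dim W_\Sigma\le n .
\end{equation}

\textbf{Sufficiency.}
Let $f$ have a GCR and finite Hankel rank. The state equation of $\Sigma_f$ is \eqref{eq:rec}, so $\Sigma_f$ realizes $f$ by Lemma~\ref{lem:rec}(a). Its dimension is $\rank H_f$, which by \eqref{eq:dim} is the least possible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
\textbf{Part 1.}
By Theorem~\ref{thm:ex}, $\Sigma$ is minimal exactly when both inequalities in \eqref{eq:dim} are equalities. This means that $W_\Sigma=\R^n$ and that $\Phi$ is injective on this space. Now use \eqref{eq:obs}.

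\textbf{Part 2.}
For a minimal $\Sigma$, the map $\Phi$ is thus a bijection onto $\IM H_f$. By \eqref{eq:mor} it is an isomorphism from $\Sigma$ to $\Sigma_f$, and $\Sigma_f$ depends only on $f$.

\textbf{Part 3.}
By Lemma~\ref{lem:fin} in the appendix, $\Sigma_r$ is well defined and is the restriction of $\Sigma$ to $W_\Sigma$. It has the same trajectories from $x_0$ as $\Sigma$, so it is a span-reachable realization of $f$. By \eqref{eq:dim}, its free-response map $\Phi_r$ has image $\IM H_f$. By Lemma~\ref{lem:fin} again, $\ker\Phi_r=\ker\mathcal O(\Sigma_r)$.

The relations \eqref{eq:mor} for $\Sigma_r$ show that this kernel is invariant under each $A_q$ and annihilated by each $C_q$. So the quotient $\Sigma_m$ is well defined, and $\Phi_r$ induces an isomorphism from $\Sigma_m$ to the minimal realization $\Sigma_f$.
\end{proof}

\begin{Remark}
The proofs of Theorem~\ref{thm:ex} and of Parts 1 and 2 of Theorem~\ref{thm:min} use neither the finiteness of $Q$ nor any special property of $\R$. They remain valid for any nonempty set of modes and over any field.
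\end{Remark}

\section{Conclusions}

The existence and minimality theorems of \cite{PBS} follow from the identity \eqref{eq:key}. Its values at one-letter words give the convolution representation, and its span gives the lower bound on the dimension. Equality in that bound characterizes the minimal realizations and supplies the isomorphisms between them.

\appendix
\section{Technical proofs}\label{app}

The next lemma is used only in Part 3 of Theorem~\ref{thm:min}. Together with \eqref{eq:obs}, it also yields the rank tests of \cite[Theorem 4]{PBS}. The bound on word length in its proof is a standard fact about weighted automata (see \cite[\S2]{Kiefer}), and we claim no novelty for the argument.

\begin{Lemma}\label{lem:fin}
Every DTLSS $\Sigma$ satisfies $\ker\mathcal O(\Sigma)=\ker\Phi$ and $\IM\mathcal R(\Sigma)=W_\Sigma$. The latter space contains $x_0$ and each $\IM B_q$, and it is invariant under each $A_q$.
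\end{Lemma}

\begin{proof}
Let $c$ be a row vector and $b$ a column vector. We claim that if $cA_vb\neq0$ for some word $v$, then a shortest such word $v=q_1\cdots q_k$ has $k<n$. Consider the matrix with entries
\[
(cA_{q_{i+1}\cdots q_k})(A_{q_1\cdots q_j}b)=cA_{q_1\cdots q_jq_{i+1}\cdots q_k}b,\qquad 0\le i,j\le k .
\]
Its diagonal entries equal $cA_vb\ne0$. Its entries with $j<i$ involve words shorter than $v$, so they vanish. The matrix therefore has rank $k+1$. It factors through $\R^n$, so $k+1\le n$, as claimed.

Since $(\Phi x)(vq)=C_qA_vx$, the claim gives $\ker\mathcal O(\Sigma)=\ker\Phi$.

Let $L$ be the span of all vectors $A_vx_0$ and $A_vB_qe_j$, with no bound on $|v|$. By the claim, $L$ and $\IM\mathcal R(\Sigma)$ are annihilated by the same row vectors, so they are equal. The space $L$ contains $x_0$ and each $\IM B_q$ and is invariant under each $A_q$, so $W_\Sigma\subseteq L$. Conversely,
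\[
A_vx_0=x_\Sigma(x_0,\bar v),\qquad
A_vB_qe_j=x_\Sigma(x_0,(q,e_j)\bar v)-x_\Sigma(x_0,(q,0)\bar v),
\]
so $L\subseteq W_\Sigma$.
\end{proof}

\end{document}
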